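\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{natbib}
\bibpunct{(}{)}{,}{a}{}{;}
\usepackage[page]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\renewcommand{\appendixpagename}{Appendix}

\title{Test, Retest \& Roll: One Test for Each Dimension of the Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A test \& roll tries several treatments on a sample of customers and gives the apparent winner to everyone else. For two treatments with a common normal prior, Feit and Berman showed that its regret among $N$ customers is at most a constant times $s\sqrt N$, where $s$ is the response noise, whatever the prior variance. We ask how many successive tests it takes to keep this guarantee when there are many treatments with unequal or correlated priors.

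The answer is the rank $d$ of the prior covariance of the treatment differences. For every normal prior and any number $K$ of treatments, an explicit plan with $d$ tests has regret at most $2s\sqrt{2Nd\min(d,\log K)}$. In the worst case over priors of rank $d$, no number of stages improves on this by more than an absolute constant. With $L<d$ tests, the worst-case regret over priors of bounded variance has exact order $N^{1/(2-2^{-L})}$. In particular, one incumbent and two challengers can force a single test \& roll to lose order $N^{2/3}$, and one retest restores $\sqrt N$.

Earlier square-root guarantees that hold uniformly over problems use a number of stages that grows with $N$. Ours depends on neither the population nor the scale of the prior. We illustrate the plan with website, advertising, pricing and multi-element tests.
\end{abstract}

\section{Introduction}

A marketer who compares subject lines, catalogs or prices can rarely revise the allocation after every customer. Mailings go out in waves and sales take weeks to observe. The simplest design that respects this constraint is the test \& roll of \citet{FeitBerman2019}, which has one test and one deployment decision.

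Feit and Berman give a strong reason to be content with it. Suppose there are $N$ customers, responses have standard deviation $s$, and the mean responses of two treatments are drawn independently from $\mathcal N(\mu,\sigma^2)$. They find the profit-maximizing test size and show that its expected loss relative to perfect information, or regret, satisfies
\begin{equation}
R\le \frac{3s\sqrt N}{\sqrt\pi}.
\label{eq:fb}
\end{equation}
The right side does not involve the prior, and it has the order of the worst-case guarantees for multi-armed bandits. They go on to study unequal priors, including an incumbent facing a less familiar challenger, and they suggest extending the method to more treatments and to correlated priors.

Does a guarantee like \eqref{eq:fb} survive these extensions? If one test is not enough, how many are? There are two natural guesses. The first is that one test is always enough, as \eqref{eq:fb} suggests. The second comes from the theory of batched bandits, where square-root regret in the worst case requires order $\log\log N$ stages \citep{Perchet2016,Gao2019}.

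Neither guess is right. The number of tests needed is the \emph{dimension} $d$ of the prior, meaning the rank of the covariance matrix of the differences between treatments. For $K$ treatments with an unrestricted normal prior, this is $K-1$. Table~\ref{tab:rates} shows the pattern. With fewer than $d$ tests, a correct normal prior gives the same worst-case exponent as having no prior at all. At $d$ tests the exponent drops to $1/2$ and stays there. The bound \eqref{eq:fb} belongs to the top left corner.

\begin{table}[ht]
\centering
\caption{Order of the regret of the best plan, in the worst case over normal priors of bounded variance.}
\label{tab:rates}
\smallskip
\begin{tabular}{lcccc}
\hline
 & 1 test & 2 tests & 3 tests & 4 tests\\
\hline
$d=1$ (e.g., two treatments) & $N^{1/2}$ & $N^{1/2}$ & $N^{1/2}$ & $N^{1/2}$\\
$d=2$ (e.g., three treatments) & $N^{2/3}$ & $N^{1/2}$ & $N^{1/2}$ & $N^{1/2}$\\
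$d=3$ (e.g., four treatments) & $N^{2/3}$ & $N^{4/7}$ & $N^{1/2}$ & $N^{1/2}$\\
$d=4$ (e.g., five treatments) & $N^{2/3}$ & $N^{4/7}$ & $N^{8/15}$ & $N^{1/2}$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} defines the problem. In Section~\ref{sec:general} we construct a plan with $d$ tests and regret
\begin{equation}
R\le 2s\sqrt{2Nd\min(d,\log K)}.
\label{eq:headline}
\end{equation}
Each test divides its customers in proportion to the probability that each treatment is best. Its size is read from a $d\times d$ matrix that splits the current regret among directions of uncertainty. Every test settles one more direction, and the information it collects pays for its opportunity cost.

Section~\ref{sec:few} shows that none of the $d$ tests can be dropped, and finds the exact rate for each smaller number. The difficult priors are ordinary ones: a known incumbent and several independent challengers, all with the same prior mean. Section~\ref{sec:applications} gives examples, and Section~\ref{sec:discussion} discusses limitations. The propositions are stated formally and proved in the Appendix.

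\section{The Retest Decision Problem}
\label{sec:model}

There are $K$ treatments. A customer who receives treatment $j$ yields a profit distributed $\mathcal N(m_j,s^2)$, independently of other customers, where $s>0$ is known.\footnote{If the treatments have different known standard deviations, our upper bounds hold with $s$ equal to the largest, since the analyst can add noise to the data.} The vector $m=(m_1,\dots,m_K)$ has a multivariate normal prior with any mean and any covariance matrix, possibly singular. Like Feit and Berman, we treat sample sizes as real numbers, so a group of size $n_j>0$ produces an average $\bar y_j\sim\mathcal N(m_j,s^2/n_j)$. Section~\ref{sec:regret} covers rounding.

A \emph{plan with $L$ tests} has $L+1$ stages, the last of which is the roll. Before stage $\ell$, the marketer chooses the number $n_{\ell j}\ge0$ of customers who will receive each treatment $j$. The choice may be randomized and may use all results from earlier stages. A stage may be empty, and the stages together serve $N$ customers. The regret is the expected profit with perfect information less the expected profit of the plan:
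\begin{equation}
R=E\Big[\sum_{\ell=1}^{L+1}\sum_{j=1}^K n_{\ell j}\big(\max_k m_k-m_j\big)\Big].
\label{eq:regret}
\end{equation}
The original test \& roll is the case $L=1$, $K=2$.

We describe a prior by two numbers. Its \emph{dimension} $d$ is the rank of the covariance matrix of $(m_2-m_1,\dots,m_K-m_1)$. Its \emph{spread} $D$ is the largest prior standard deviation of a difference $m_j-m_k$. The dimension is at most $K-1$, and it is much smaller when the treatments depend on a few shared parameters. The worst-case regret with $L$ tests is
\begin{equation}
W_L(d,D)=\sup_{\text{priors}}\ \inf_{\text{plans with $L$ tests}} R,
\end{equation}
where the supremum is over all $K$ and all normal priors with dimension at most $d$ and spread at most $D$. The plan is chosen knowing the prior. We report the spread through the ratio
\begin{equation}
T=\frac{D\sqrt N}{2s},
\end{equation}
which compares it with the smallest difference that the whole population could detect. A guarantee like \eqref{eq:fb} is a bound on $W_L(d,D)/(s\sqrt N)$ that does not depend on $T$.

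The one-test problem goes back to \citet{Colton1963}. \citet{Cheng2003} and \citet{Stallard2017} obtain test sizes of order $\sqrt N$ for a fixed prior as $N$ grows, and \citet{Kawato2026} study the size of a single two-arm test without a prior. When allocation is fully sequential, \citet{RussoVanRoy2016} bound the regret of Thompson sampling \citep{Thompson1933} by a multiple of $\sqrt{Ndh}$ for bounded responses, where $h$ is the entropy of the best treatment. For normal priors, \citet{Zhu2026} obtain $ds\sqrt N$ up to logarithms, plus an additive term that depends on the prior. \citet{Rusmevichientong2010} show that order $d\sqrt N$ is unavoidable. The order of \eqref{eq:headline} is therefore familiar. Our contribution is the number of stages that attains it.

The closest work is on batched bandits. \citet{Perchet2016} and \citet{Gao2019} show that the minimax regret with $L+1$ stages is $N^{1/(2-2^{-L})}$ up to logarithms, and we use their schedule of stage sizes in Section~\ref{sec:few}. For linear bandits, \citet{Ruan2021} and \citet{Ren2024} reach square-root regret, up to logarithms, with $O(\log\log N)$ stages. The algorithm of \citet{Ren2024} averages three stages when the true means are held fixed and $N\to\infty$, but that count is not uniform over problems. Batched versions of Thompson sampling use order $\log N$ stages in the worst case \citep{Kalkanli2021,Karbasi2021}. We know of no earlier result in which a number of stages independent of $N$ gives square-root regret uniformly over normal priors of a given rank.

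\section{Retesting with General Normal Priors}
\label{sec:general}

A prior of dimension $d$ can be written as
\begin{equation}
m_j=m_1+b_j+x_j^\top z,\qquad z\sim\mathcal N(0,I_d),
\label{eq:param}
\end{equation}
where $z$ is an affine function of $m$, and $b_j\in\mathbb R$ and $x_j\in\mathbb R^d$ are known. The baseline $m_1$ may be uncertain and correlated with $z$. Let $j^*$ be the best treatment, with ties going to the smallest index. Let $p_j=\Pr(j^*=j)$, and let $h=-\sum_jp_j\log p_j\le\log K$ be the entropy of $j^*$. The plan uses two matrices:
\begin{equation}
G=\Cov(x_{j^*}),\qquad B=E\big[x_{j^*}z^\top\big].
\label{eq:GB}
\end{equation}

Consider a test of size $n$ that gives treatment $j$ to $np_j$ customers. The matrix $G$ measures what this test teaches. The posterior covariance of $z$ is at most
\begin{equation}
C_n=\big(I+nG/s^2\big)^{-1}.
\end{equation}
The matrix $B$ measures what it costs, and we call $B$ the \emph{regret matrix}. It is symmetric and positive semidefinite, and the test has expected regret $n\tr B$. Rolling at once would cost at most $\tr B$ per customer (Proposition~\ref{prop:matrix}). The eigenvalues of $B$ thus divide the regret per customer among $d$ directions.

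Two further facts from Proposition~\ref{prop:matrix} drive the results. First, $G-B^2$ is positive semidefinite, so the test is informative in every direction in which it is costly. Second, if the test leaves $z$ with posterior covariance $C$, then the regret matrix $B'$ of the posterior satisfies
\begin{equation}
E[B']=C^{1/2}BC^{1/2}.
\label{eq:martingale}
\end{equation}
A test may completely change which treatments are in contention. On average, however, it only rescales the regret matrix by the uncertainty that remains.

\subsection{Test sizes}
\label{sec:sizes}

If $h=0$, the best treatment is known and there is nothing to test. Otherwise, use the initial prior to fix a tolerance
\begin{equation}
\tau=s\sqrt{\frac{2\min(d,h)}{Nd}}.
\label{eq:tau}
\end{equation}
Before test $\ell=1,\dots,d$, write the current posterior in the form \eqref{eq:param} and compute its $p$, $G$ and $B$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $B$, with orthonormal eigenvectors $u_1,\dots,u_d$. The regret per customer that a test of size $n$ leaves in direction $i$ is measured by
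\begin{equation}
r_i(n)=\lambda_i\,u_i^\top C_nu_i .
\end{equation}
If $N_\ell$ customers remain, the size of test $\ell$ is
\begin{equation}
n_\ell=\min\Big(N_\ell,\ \inf\big\{n\ge0:\ \min_{i\ge\ell}r_i(n)\le\tau\big\}\Big),
\label{eq:size}
\end{equation}
and treatment $j$ goes to $n_\ell p_j$ of its customers. After test $d$, the treatment with the highest posterior mean goes to everyone who is left.

In words, test $\ell$ sets aside the $\ell-1$ cheapest directions and is just large enough to bring one of the others within tolerance. If one of them is already within tolerance, the test is skipped.

\subsection{Regret}
\label{sec:regret}

For every normal prior of dimension $d$, this plan has regret (Proposition~\ref{prop:main})
\begin{equation}
R\le 2s\sqrt{2Nd\min(d,h)},
\label{eq:main}
\end{equation}
which implies \eqref{eq:headline}.

The proof has two parts. The first shows that $d$ tests are enough. The eigenvectors of $B$ change randomly from one test to the next, so a direction cannot be tracked individually. But the sum of the $\ell$ smallest eigenvalues is a concave function of $B$. By \eqref{eq:martingale} and Jensen's inequality, each test adds one eigenvalue to this sum while raising its expectation by at most $\tau$. After $d$ tests the sum is the whole trace. The settled directions therefore cost at most $Nd\tau$ over all stages.

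The second part shows that the tests are affordable. Rule \eqref{eq:size} stops before any unsettled direction falls below $\tau$. Up to that point, each unit of regret spent on these directions reduces the expected entropy of $j^*$ by at least $\tau/(2s^2)$. Their total cost is then at most $2s^2h/\tau$, and a similar argument bounds it by $2s^2d/\tau$. The tolerance \eqref{eq:tau} balances the two parts.

Further stages cannot improve the worst case by more than a constant factor. Combining \eqref{eq:main} with a standard example (Proposition~\ref{prop:cube}) gives
\begin{equation}
0.23\,ds\sqrt N\le W_L(d,D)\le 2.83\,ds\sqrt N
\qquad\text{for all } L\ge d \text{ and } T\ge\sqrt d .
\label{eq:enough}
\end{equation}

Each test can be confined to at most $K_d=\min\{K,\,1+(d+1)(d+2)/2\}$ treatments without affecting \eqref{eq:main}. Rounding the groups up to whole customers then adds at most $dK_d\,E[\max_jm_j-\min_jm_j]$ to the bound, an amount that does not grow with $N$ (Corollary~\ref{cor:round}).

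\section{Retesting with Too Few Tests}
\label{sec:few}

When $L<d$, the worst-case regret is of a larger order. For every $T\ge1$ (Propositions~\ref{prop:fewer} and~\ref{prop:lower}),
\begin{equation}
\frac{e^{-8}}{(L+1)\,9^{L+1}}
\ \le\
\frac{W_L(d,D)}{s\sqrt N\;T^{1/(2^{L+1}-1)}}
\ \le\
d\Big(1+\frac L2\Big).
\label{eq:few}
\end{equation}
Holding $D$ and $s$ fixed gives the rate $N^{1/(2-2^{-L})}$ in Table~\ref{tab:rates}. Holding $N$ and $s$ fixed while $D$ grows makes the regret unbounded. Together with \eqref{eq:main}, this answers our question: \emph{a regret bound that holds for all normal priors of dimension $d$ exists if and only if at least $d$ tests are allowed.}

\subsection{One Incumbent and Several Challengers}

The lower bound uses an incumbent with known mean and $L+1$ independent challengers. All have the same prior mean, and the challengers have prior standard deviations $\sigma_1\ge\dots\ge\sigma_{L+1}$.

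For intuition, take two challengers: a complete redesign with $\sigma_1=s$, and a small edit with $\sigma_2=sN^{-1/3}$. About half the time the redesign fails, and the marketer must choose between the edit and the incumbent. Choosing blindly costs order $N\sigma_2=sN^{2/3}$. Choosing well takes a sample of order $s^2/\sigma_2^2=N^{2/3}$. In a single test, however, that sample is committed before anything is known about the redesign. Each of its customers has an opportunity cost of order $s$, because the redesign might have been far better. The loss is of order $sN^{2/3}$ either way.

With two tests, the marketer can try the redesign on a small group and examine the edit only if it still matters. By \eqref{eq:headline}, regret of at most $4.2\,s\sqrt N$ is then attainable. With more challengers the same conflict recurs at every scale, and each scale needs its own test.

\subsection{When One Test Is Enough}

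The difficulty comes from the disparity between the eigenvalues of $B$. A single test of suitable size has regret (Corollary~\ref{cor:one})
\begin{equation}
R\le 2s\sqrt{N\Big(\sum_i\lambda_i\Big)\Big(\sum_{i:\lambda_i>0}\lambda_i^{-1}\Big)}.
\label{eq:one}
\end{equation}
This is $O(\sqrt N)$ for each fixed prior, and the constant is moderate when the positive eigenvalues are comparable. If the $K$ means are independent with a common prior, one test achieves $2s\sqrt{2NK\log K}$ for every prior variance. Symmetric priors therefore never display the $N^{2/3}$ rate.

\section{Applications}
\label{sec:applications}

\subsection{Website and display advertising tests}

For two treatments with independent $\mathcal N(\mu,\sigma^2)$ priors, $d=1$, $B=\sigma/\sqrt\pi$, $G=\sigma^2/2$ and $h=\log2$. Rule \eqref{eq:size} gives a single balanced test in which each group has size
\begin{equation}
\max\Big(0,\ \frac{\sqrt N}{\sqrt{2\pi\log2}}\,\frac s\sigma-\frac{s^2}{\sigma^2}\Big).
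\end{equation}
The leading term is $0.48\sqrt N\,s/\sigma$, compared with $0.5\sqrt N\,s/\sigma$ for the exact optimum. Table~\ref{tab:examples} evaluates both designs using the parameter estimates and the regret formula of \citet{FeitBerman2019}. In both examples, the regret of the general rule is within $0.3\%$ of the optimal regret.

\begin{table}[ht]
\centering
\small
\caption{Rule \eqref{eq:size} compared with the optimal single test for two symmetric treatments.}
\label{tab:examples}
\smallskip
\begin{tabular}{lccccccc}
\hline
 & & & & \multicolumn{2}{c}{Group size} & \multicolumn{2}{c}{Regret}\\
 & $N$ & $\sigma$ & $s$ & Rule & Optimum & Rule & Optimum\\
\hline
Website (conversions) & 100,000 & 0.03 & 0.466 & 2,112 & 2,284 & 157 & 156\\
Display (dollars) & 1,000,000 & 4.40 & 103.77 & 10,745 & 11,391 & 113,900 & 113,700\\
\hline
\end{tabular}
\end{table}

If a third page is added to the website example, two tests keep the regret in the normal model below 620 conversions, or under $1\%$ of the roughly 68,000 expected. This holds however unequal or correlated the three priors are.

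\subsection{Pricing tests}

Feit and Berman consider a test of two prices under linear demand with an uncertain slope. The mean profit at price $P$ is $P(a-\beta P)$, where $a$ is known and $\beta$ is normal, and the response has standard deviation $Ps_0$.

Now let the firm choose from any finite list of prices up to $\bar P$. All the mean profits depend on $\beta$ alone, so $d=1$ however long the list is. A single test of at most four prices has regret at most $2.83\,\bar Ps_0\sqrt N$ relative to the best price on the entire list. If $a$ is also uncertain, and jointly normal with $\beta$, then $d\le2$. Two tests of at most seven prices each give twice that bound.

\subsection{Multi-element tests}

Suppose an email has $d$ elements with two versions each, and the effects of the elements are additive and jointly normal. There are $2^d$ possible emails, but the prior has dimension at most $d$. Then $d$ tests give regret at most $2.36\,ds\sqrt N$, even if some elements are expected to matter far more than others. The lower bound in \eqref{eq:enough} comes from a test of this kind.

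\section{Discussion}
\label{sec:discussion}

One test is enough for two treatments because their prior has one dimension. Each further dimension can introduce a question that is too expensive to study until an earlier one has been answered. Our results show that this is the only obstacle to a square-root guarantee under normal priors. A larger population, a longer list of treatments and a more diffuse prior never push the number of tests above $d$. For practice, the case for a retest is strongest when a bold change and a minor one are under consideration together.

The results have limits. Optimality is in the worst case over priors. For one fixed smooth prior, a fully sequential policy can have regret of order $\log^2N$ \citep{Lai1987}, and we do not claim that rule \eqref{eq:size} maximizes profit among plans with $d$ tests. The constant in the lower bound of \eqref{eq:few} is small, so that bound establishes rates and does not measure the loss in a particular campaign. The penalty for too few tests also falls quickly with $L$. In the website example $T\approx14$, and the factor $T^{1/(2^{L+1}-1)}$ is about $2.4$ for one test and $1.5$ for two.

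Two questions remain open. Identity \eqref{eq:martingale} uses normality, and the minimax lower bounds for batched bandits show that some restriction on the prior is needed. We do not know whether $d$ tests suffice for all log-concave priors. We also do not know whether $K-1$ tests can attain order $s\sqrt{NK}$, without the factor $\sqrt{\log K}$ in \eqref{eq:headline}.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{Abernethy2014}
Abernethy, J., C. Lee, A. Sinha and A. Tewari (2014). Online linear optimization via smoothing. \emph{Conference on Learning Theory}.

\bibitem[Bhatia(1997)]{Bhatia1997}
Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Carlen(2010)]{Carlen2010}
Carlen, E. (2010). Trace inequalities and quantum entropy: An introductory course. \emph{Contemporary Mathematics} 529, 73--140.

\bibitem[Cheng et~al.(2003)]{Cheng2003}
Cheng, Y., F. Su and D. A. Berry (2003). Choosing sample size for a clinical trial using decision analysis. \emph{Biometrika} 90(4), 923--936.

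\bibitem[Colton(1963)]{Colton1963}
Colton, T. (1963). A model for selecting one of two medical treatments. \emph{Journal of the American Statistical Association} 58, 388--400.

\bibitem[Eldan(2013)]{Eldan2013}
Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23, 532--569.

\bibitem[Feit and Berman(2019)]{FeitBerman2019}
Feit, E. M. and R. Berman (2019). Test \& roll: Profit-maximizing A/B tests. \emph{Marketing Science} 38(6), 1038--1058. arXiv:1811.00457.

\bibitem[Gao et~al.(2019)]{Gao2019}
Gao, Z., Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. \emph{Advances in Neural Information Processing Systems} 32.

\bibitem[Kalkanl{\i} and \"Ozg\"ur(2021)]{Kalkanli2021}
Kalkanl{\i}, C. and A. \"Ozg\"ur (2021). Batched Thompson sampling. arXiv:2110.00202.

\bibitem[Karbasi et~al.(2021)]{Karbasi2021}
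Karbasi, A., V. Mirrokni and M. Shadravan (2021). Parallelizing Thompson sampling. arXiv:2106.01420.

\bibitem[Kawato and Sakaguchi(2026)]{Kawato2026}
Kawato, K. and S. Sakaguchi (2026). How much to experiment? Admissible sample sizes in test-and-roll experiments. arXiv:2605.02414.

\bibitem[Lai(1987)]{Lai1987}
Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics} 15(3), 1091--1114.

\bibitem[Lattimore and Szepesv\'ari(2020)]{Lattimore2020}
Lattimore, T. and C. Szepesv\'ari (2020). \emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Perchet et~al.(2016)]{Perchet2016}
Perchet, V., P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. \emph{Annals of Statistics} 44(2), 660--681.

\bibitem[Ren et~al.(2024)]{Ren2024}
Ren, X., T. Jin and P. Xu (2024). Optimal batched linear bandits. \emph{International Conference on Machine Learning}. arXiv:2406.04137.

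\bibitem[Ruan et~al.(2021)]{Ruan2021}
Ruan, Y., J. Yang and Y. Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. \emph{ACM Symposium on Theory of Computing}.

\bibitem[Rusmevichientong and Tsitsiklis(2010)]{Rusmevichientong2010}
Rusmevichientong, P. and J. N. Tsitsiklis (2010). Linearly parameterized bandits. \emph{Mathematics of Operations Research} 35(2), 395--411.

\bibitem[Russo and Van Roy(2016)]{RussoVanRoy2016}
Russo, D. and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research} 17(68), 1--30.

\bibitem[Stallard et~al.(2017)]{Stallard2017}
Stallard, N., F. Miller, S. Day, S. W. Hee, J. Madan, S. Zohar and M. Posch (2017). Determination of the optimal sample size for a clinical trial accounting for the population size. \emph{Biometrical Journal} 59(4), 609--625.

\bibitem[Thompson(1933)]{Thompson1933}
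Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 285--294.

\bibitem[Zhu et~al.(2026)]{Zhu2026}
Zhu, Y., J. C. Duchi and B. Van Roy (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

\end{thebibliography}

\begin{appendices}

\section{Derivations for a Single Test}
\label{app:single}

We write $M\preceq M'$ when $M'-M$ is positive semidefinite. Call a function of positive semidefinite $d\times d$ matrices a \emph{criterion} if it is concave, is nondecreasing in the order $\preceq$, and depends only on the eigenvalues. We use two standard examples \citep{Bhatia1997,Carlen2010}. The first is $\tr g(M)$, for any continuous, concave and nondecreasing $g$ on $[0,\infty)$. The second is the sum $S_k(M)$ of the $k$ smallest eigenvalues, with $S_0=0$. By Ky Fan's principle,
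\begin{equation}
S_k(M)=\min\Big\{\sum_{i=1}^kv_i^\top Mv_i:\ v_1,\dots,v_k\text{ orthonormal}\Big\}.
\label{eq:kyfan}
\end{equation}

Three ingredients are borrowed. The Hessian of a Gaussian-smoothed maximum is a standard tool in online learning \citep{Abernethy2014}.\footnote{A Gaussian potential also appears in the recent preprint \emph{Efficient Randomized Sampling for Linear Bandits with Optimal Minimax Regret} (arXiv:2612.40460).} Following a spectral function of a posterior matrix as data arrive is in the spirit of stochastic localization \citep{Eldan2013}. Charging regret to the entropy of the best treatment is due to \citet{RussoVanRoy2016}.

To allow for rounding, we analyze slightly more general tests than the main text uses. A probability vector $w$ \emph{matches} $p$ if
\begin{equation}
\sum_jw_j\,(b_j,\ x_j,\ x_jx_j^\top)=\sum_jp_j\,(b_j,\ x_j,\ x_jx_j^\top).
\label{eq:match}
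\end{equation}
A test has \emph{nominal size} $n$ if it gives each treatment $j$ to at least $nw_j$ customers, for some matching $w$. Primes denote quantities computed from the posterior, and $\bar x=\sum_jp_jx_j$.

\begin{prop}[Regret matrix]
\label{prop:matrix}
For a normal prior with dimension $d$ and spread $D$:
\begin{enumerate}
\item $B$ is symmetric and positive semidefinite, $B^2\preceq G$, and $\tr B\le dD/2$.
\item Allocating customers by a matching $w$ has expected regret $\tr B$ per customer. The treatment with the highest prior mean has expected regret at most $\tr B$ per customer.
\item After any test with fixed group sizes, the posterior is normal with dimension $d$. The posterior covariance $C$ of $z$ is nonrandom, and $E[B']=C^{1/2}BC^{1/2}$ when $B'$ is computed in the coordinates $z'=C^{-1/2}(z-E[z\mid\text{data}])$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $V(y)=\max_j(b_j+x_j^\top y)$, and let $j(y)$ be the smallest maximizing index, so that $j^*=j(z)$. The function $V$ is convex and Lipschitz, with gradient $x_{j(y)}$ almost everywhere. For positive definite $C$, put $V_C(y)=E[V(y+C^{1/2}\varepsilon)]$ with $\varepsilon\sim\mathcal N(0,I)$. Then $V_C$ is smooth and convex, and $\nabla V_C(y)=E[x_{j(y+C^{1/2}\varepsilon)}]$. Differentiating the normal density in this expectation gives
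\begin{equation}
\nabla^2V_C(y)=E\big[x_{j(y+C^{1/2}\varepsilon)}\,\varepsilon^\top\big]C^{-1/2},
\label{eq:hessian}
\end{equation}
which is bounded in $y$.

For the first item, \eqref{eq:hessian} shows that $B=\nabla^2V_I(0)$, which is symmetric and positive semidefinite. Next, $\Cov(x_{j^*}-Bz)=G-B^2$, so $B^2\preceq G$. Finally, $\|x_j-x_k\|\le D$ for all $j,k$. For a unit vector $u$, the variable $u^\top x_{j^*}$ therefore lies in an interval of length $D$ and has variance at most $D^2/4$. Hence every eigenvalue of $B$ is at most $D/2$.

For the second item, \eqref{eq:param} and \eqref{eq:match} give
\[
E[m_{j^*}]-\sum_jw_jE[m_j]=E[b_{j^*}+x_{j^*}^\top z]-\sum_jp_jb_j=E[x_{j^*}^\top z]=\tr B .
\]
The largest of the $E[m_j]$ is at least their $w$-weighted average.

For the third item, $m$ and the group averages are jointly normal. The posterior of $z$ is thus $\mathcal N(\hat z,C)$, where $C$ is nonrandom and $\hat z\sim\mathcal N(0,I-C)$. Every group average contains its own independent noise, so no nonzero linear function of $z$ equals an affine function of the data. Hence $C$ is positive definite and the dimension is still $d$. In the coordinates $z'$, the vectors in \eqref{eq:param} become $x_j'=C^{1/2}x_j$, and \eqref{eq:hessian} gives
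\[
B'=C^{1/2}\,\nabla^2V_C(\hat z)\,C^{1/2}.
\]
For every $y$ we have $V_I(y)=E[V_C(y+\hat z)]$. Differentiating twice at $y=0$ yields $B=E[\nabla^2V_C(\hat z)]$, which proves the claim.
\end{proof}

\begin{prop}[Effect of one test]
\label{prop:step}
Let $F_n=B^{1/2}C_nB^{1/2}$ and $f_n(\lambda)=\lambda/(1+n\lambda^2/s^2)$. For a test of nominal size $n$:
\begin{enumerate}
\item $r_i(n)=u_i^\top F_nu_i\le f_n(\lambda_i)\le\lambda_i$ for every $i$.
\item $E[\Psi(B')]\le\Psi(F_n)\le\Psi(f_n(B))$ for every criterion $\Psi$.
\item $\displaystyle h-E[h']\ge\frac{n}{2s^2}\sum_{i=1}^d\lambda_i\,r_i(n)$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $\nu=n/s^2$ and $\Lambda=\nu G$, so that $C_n=(I+\Lambda)^{-1}$. Since $B^2\preceq G$, we have $C_n\preceq(I+\nu B^2)^{-1}$, and so $F_n\preceq f_n(B)$. This proves the first item and the second inequality of the second item.

By adding independent noise to the group averages, and discarding those with $w_j=0$, we can produce averages $\bar y_j\sim\mathcal N(m_j,s^2/(nw_j))$. Define the contrast
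\[
\xi=\nu\sum_jw_j(x_j-\bar x)(\bar y_j-b_j),
\]
with $\xi=0$ if $n=0$. The baseline $m_1$ cancels because $\sum_jw_j(x_j-\bar x)=0$. By \eqref{eq:match},
\begin{equation}
\xi=\Lambda z+\eta,\qquad \eta\sim\mathcal N(0,\Lambda)\text{ independent of }m .
\label{eq:xi}
\end{equation}
It follows that $\Cov(z\mid\xi)=C_n$. The full data are at least as informative as $\xi$, so $C\preceq C_n$. The matrices $C^{1/2}BC^{1/2}$ and $B^{1/2}CB^{1/2}$ have the same eigenvalues. By Jensen's inequality and Proposition~\ref{prop:matrix},
\[
E[\Psi(B')]\le\Psi(C^{1/2}BC^{1/2})=\Psi(B^{1/2}CB^{1/2})\le\Psi(F_n).
\]
This completes the second item.

For the third item, $h-E[h']$ is the mutual information between $j^*$ and the data. It is at least the mutual information between $j^*$ and $\xi$. The latter equals $\sum_jp_j\,\mathrm{KL}(Q_j\,\|\,Q)$, where $Q_j$ is the law of $\xi$ given $j^*=j$ and $Q=\mathcal N(0,\Lambda+\Lambda^2)$ is its unconditional law. For $p_j>0$ let $\zeta_j=E[z\mid j^*=j]$. By \eqref{eq:xi}, $Q_j$ has mean $\Lambda\zeta_j$. The variational inequality $\mathrm{KL}(Q_j\|Q)\ge E_{Q_j}[\varphi]-\log E_Q[e^{\varphi}]$, with $\varphi(\xi)=a^\top\xi$, gives
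\[
\mathrm{KL}(Q_j\,\|\,Q)\ge a^\top\Lambda\zeta_j-\tfrac12a^\top(\Lambda+\Lambda^2)a .
\]
Take $a=C_n\zeta_j$ and write $Z=\zeta_{j^*}$. Then
\begin{equation}
h-E[h']\ge\tfrac12E\big[Z^\top\Lambda C_nZ\big].
\label{eq:info}
\end{equation}

Now use an orthonormal basis in which $G$ is diagonal, with entries $\gamma_i$. The vector $X=x_{j^*}-\bar x$ has uncorrelated coordinates with mean zero and variances $\gamma_i$. It is a function of $j^*$, so $E[X_kZ_i]=E[X_kz_i]=B_{ki}$. If $\gamma_k=0$, then row $k$ of $B$ vanishes, and so does column $k$ by symmetry. We may therefore restrict all sums to indices with positive $\gamma$. Bessel's inequality gives $E[Z_i^2]\ge\sum_kB_{ik}^2/\gamma_k$. Consequently,
\begin{equation}
E\big[Z^\top\Lambda C_nZ\big]
\ge\nu\sum_{i,k}B_{ik}^2\,\frac{\gamma_i}{\gamma_k(1+\nu\gamma_i)}
\ge\nu\sum_{i,k}\frac{B_{ik}^2}{1+\nu\gamma_i}
=\nu\tr(BC_nB).
\label{eq:bessel}
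\end{equation}
To check the second inequality, pair the terms $(i,k)$ and $(k,i)$ and use $B_{ik}=B_{ki}$. The coefficients on the left exceed those on the right by
\[
\frac{\gamma_i-\gamma_k}{\gamma_k(1+\nu\gamma_i)}+\frac{\gamma_k-\gamma_i}{\gamma_i(1+\nu\gamma_k)}
=\frac{(\gamma_i-\gamma_k)^2}{\gamma_i\gamma_k(1+\nu\gamma_i)(1+\nu\gamma_k)}\ge0 .
\]
Finally, $\tr(BC_nB)=\sum_i\lambda_i^2\,u_i^\top C_nu_i=\sum_i\lambda_ir_i(n)$. Combining this with \eqref{eq:info} and \eqref{eq:bessel} proves the third item.
\end{proof}

\section{Upper Bounds on Regret}
\label{app:upper}

\begin{prop}[$d$ tests suffice]
\label{prop:main}
For every normal prior of dimension $d$ and every $\tau>0$, the plan defined by \eqref{eq:size} has regret
\[
R\le\frac{2s^2\min(d,h)}{\tau}+Nd\tau .
\]
With the tolerance \eqref{eq:tau}, $R\le2s\sqrt{2Nd\min(d,h)}$.
\end{prop}

\begin{proof}
Let $B_\ell$ and $h_\ell$ be the regret matrix and entropy before stage $\ell$, and let $E_\ell$ denote expectation given the data available then. Fix $\ell\le d$, and let $\lambda_i$, $u_i$, $r_i$ and $F_n$ refer to the posterior at that time. Both $n_\ell$ and $N_{\ell+1}=N_\ell-n_\ell$ are known before the test is run. The functions $r_i$ are continuous, so \eqref{eq:size} has two consequences:
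\begin{itemize}
\item[(a)] If $N_{\ell+1}>0$, then $r_k(n_\ell)\le\tau$ for some $k\ge\ell$.
\item[(b)] If $n_\ell>0$, then $r_i(n_\ell)\ge\tau$ for all $i\ge\ell$.
\end{itemize}

\emph{Step 1: the test settles one more direction.} Suppose $N_{\ell+1}>0$ and take $k$ from (a). Apply Proposition~\ref{prop:step} to the criterion $S_\ell$, and use the vectors $u_1,\dots,u_{\ell-1},u_k$ in \eqref{eq:kyfan}:
\[
E_\ell[S_\ell(B_{\ell+1})]\le S_\ell(F_{n_\ell})\le\sum_{i<\ell}r_i(n_\ell)+r_k(n_\ell)\le S_{\ell-1}(B_\ell)+\tau .
\]
Whether or not $N_{\ell+1}$ is positive, it follows that
\begin{equation}
E_\ell\big[N_{\ell+1}S_\ell(B_{\ell+1})\big]\le N_{\ell+1}S_{\ell-1}(B_\ell)+N\tau .
\label{eq:settle}
\end{equation}

\emph{Step 2: the unsettled directions pay for themselves.} Define $g(\lambda)=\lambda/\tau$ for $\lambda\le\tau$ and $g(\lambda)=2-\tau/\lambda$ for $\lambda\ge\tau$. This function is concave and increasing, with values in $[0,2)$. Let $H_\ell$ denote either the sequence $2h_\ell$ or the sequence $\tr g(B_\ell)$. We claim that in both cases
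\begin{equation}
H_\ell-E_\ell[H_{\ell+1}]\ge\frac{\tau}{s^2}\,n_\ell\sum_{i\ge\ell}\lambda_i .
\label{eq:pay}
\end{equation}
Both sides vanish if $n_\ell=0$, so assume $n_\ell>0$. For $H_\ell=2h_\ell$, the claim follows from (b) and the third item of Proposition~\ref{prop:step}. For $H_\ell=\tr g(B_\ell)$, the second item of that proposition gives
\[
H_\ell-E_\ell[H_{\ell+1}]\ge\sum_{i=1}^d\big[g(\lambda_i)-g(f_{n_\ell}(\lambda_i))\big].
\]
Every term is nonnegative. For $i\ge\ell$, the first item and (b) give $\lambda_i\ge f_{n_\ell}(\lambda_i)\ge r_i(n_\ell)\ge\tau$. The $i$th term then equals
\[
\tau\Big(\frac1{f_{n_\ell}(\lambda_i)}-\frac1{\lambda_i}\Big)=\frac{\tau n_\ell\lambda_i}{s^2},
\]
which proves \eqref{eq:pay}.

\emph{Step 3: adding up the stages.} Put $U_\ell=N_\ell S_{\ell-1}(B_\ell)+(s^2/\tau)H_\ell$. By Proposition~\ref{prop:matrix}, the conditional expected regret of test $\ell$ is
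\[
n_\ell\tr B_\ell=n_\ell S_{\ell-1}(B_\ell)+n_\ell\sum_{i\ge\ell}\lambda_i .
\]
Combining this with \eqref{eq:settle} and \eqref{eq:pay} gives
\[
n_\ell\tr B_\ell+E_\ell[U_{\ell+1}]\le U_\ell+N\tau,\qquad \ell=1,\dots,d .
\]
The conditional expected regret of the roll is at most $N_{d+1}\tr B_{d+1}=N_{d+1}S_d(B_{d+1})\le U_{d+1}$. Taking expectations and summing over $\ell$,
\[
R\le U_1+Nd\tau=\frac{s^2}{\tau}H_1+Nd\tau .
\]
The plan does not depend on which sequence $H_\ell$ we chose. One choice has $H_1=2h$ and the other has $H_1\le2d$, which completes the proof.
\end{proof}

\begin{cor}[Short lists and whole customers]
\label{cor:round}
The bound \eqref{eq:main} is attained by a plan whose $d$ tests each use at most $K_d$ treatments. If $N$ is an integer, there is such a plan with integer group sizes and
\[
R\le2s\sqrt{2Nd\min(d,h)}+dK_d\,E\big[\max_jm_j-\min_jm_j\big].
\]
\end{cor}

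\begin{proof}
The triples $(b_j,x_j,x_jx_j^\top)$ lie in a space of dimension $(d+1)(d+2)/2$. By Carath\'eodory's theorem, some matching $w$ has at most $K_d$ nonzero entries. Propositions~\ref{prop:matrix} and~\ref{prop:step} hold for any matching $w$, so the preceding proof applies unchanged.

For integer sizes, give treatment $j$ to $\lceil n_\ell w_j\rceil$ customers in test $\ell$, but continue to set $N_{\ell+1}=N_\ell-n_\ell$. Imagine first that the surplus customers are supplied from outside the population. Each test still has nominal size $n_\ell$, so the preceding proof bounds the regret on the $N$ nominal customers. The surplus totals at most $dK_d$ customers, and each loses at most $\max_jm_j-\min_jm_j$. The actual plan follows the imagined one until $N$ customers have been served, and then stops. Every term in \eqref{eq:regret} is nonnegative, so stopping cannot increase the regret.
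\end{proof}

For the results on fewer tests, we measure group sizes in units of $N$ and responses in units of $s/\sqrt N$. This sets $N=s=1$, turns the spread $D$ into $2T$, and divides the regret by $s\sqrt N$. For $T\ge1$, define
\[
\rho=T^{1/(2^{L+1}-1)},\qquad t_\ell=\rho^{\,2-2^{L+2-\ell}}\quad(\ell=1,\dots,L+1).
\]
This is the schedule used for batched bandits by \citet{Perchet2016} and \citet{Gao2019}. It is nondecreasing and satisfies
\begin{equation}
t_1=\rho/T,\qquad t_\ell=\rho\sqrt{t_{\ell-1}}\quad(\ell\ge2),\qquad t_{L+1}=1 .
\label{eq:grid}
\end{equation}

\begin{prop}[Regret with fewer tests]
\label{prop:fewer}
For every $L\ge0$ and $T\ge1$, $W_L(d,D)\le d(1+L/2)\,\rho\,s\sqrt N$.
\end{prop}

\begin{proof}
Set $N=s=1$. Give test $\ell$ the size $t_\ell$, or all remaining customers if fewer remain, and allocate it by the current $p$. Then roll the treatment with the highest posterior mean. The stage sizes are nonrandom, and stage $\ell$ has size at most $t_\ell$ for every $\ell\le L+1$.

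By Proposition~\ref{prop:matrix}, the first stage costs at most $t_1dT=d\rho$. If stage $\ell\ge2$ is nonempty, then test $\ell-1$ had its full size. Since $f_n(\lambda)\le1/(2\sqrt n)$ for all $\lambda$, Proposition~\ref{prop:step} with $\Psi=\tr$ gives $E[\tr B_\ell]\le d/(2\sqrt{t_{\ell-1}})$. By \eqref{eq:grid}, each of these $L$ stages costs at most $d\rho/2$.
\end{proof}

\begin{cor}[Regret with one test]
\label{cor:one}
For every normal prior, some plan with one test satisfies \eqref{eq:one}. If $m_1,\dots,m_K$ are independent $\mathcal N(\mu,\sigma^2)$, some plan with one test has $R\le2s\sqrt{2NK\log K}$.
\end{cor}

\begin{proof}
If $B=0$, rolling at once has no regret, so assume $B\ne0$. For any $n>0$, run a test of size $\min(n,N)$ allocated by $p$. By Propositions~\ref{prop:matrix} and~\ref{prop:step}, $R\le n\tr B+N\tr F_n$. Also $\tr F_n\le(s^2/n)\sum_{\lambda_i>0}\lambda_i^{-1}$. Minimizing over $n$ gives \eqref{eq:one}.

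In the symmetric case, let $z$ be the coordinates of $m/\sigma$ along an orthonormal basis of the vectors whose entries sum to zero. Then $p_j=1/K$, $G=(\sigma^2/K)I$, and $\tr B=E[\max_jm_j]-\mu\le\sigma\sqrt{2\log K}$. Hence $\tr F_n\le Ks^2\tr B/(n\sigma^2)$, and the choice $n=s\sqrt{NK}/\sigma$ gives the result.
\end{proof}

\section{Lower Bounds on Regret}
\label{app:lower}

\begin{prop}[$d$ tests are necessary]
\label{prop:lower}
Let $L\ge0$ and $T\ge1$, and set $N=s=1$. Consider an incumbent with $m_0=0$ and independent challengers $m_j\sim\mathcal N(0,\sigma_j^2)$, where $\sigma_j=\rho/t_j$ for $j=1,\dots,L+1$. This prior has dimension $L+1$ and spread at most $2T$. Every plan with $L$ tests has regret
\[
R\ge\frac{e^{-8}}{(L+1)\,9^{L+1}}\,\rho .
\]
\end{prop}

\begin{proof}
The largest standard deviation is $\sigma_1=T$, so the spread is at most $\sqrt2\,T$. Fix a plan. Let $n_\ell$ be the total size of stage $\ell$, and let $\mathcal F_\ell$ contain the plan's randomization and the data from earlier stages. The allocation in stage $\ell$ is $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, the $m_j$ are independent and normal.

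Let $J$ be the first stage with $n_\ell\ge t_\ell/(L+1)$. Such a stage exists, because $t_\ell\le1$ and the $L+1$ sizes sum to one. The event $\{J=\ell\}$ belongs to $\mathcal F_\ell$. If $J=\ell\ge2$, the earlier stages served at most $t_{\ell-1}$ customers in total, and $t_{\ell-1}=\sigma_\ell^{-2}$ by \eqref{eq:grid}. If $J=1$, they served none. In either case, on $\{J=\ell\}$ the variance $v^2$ of $m_\ell$ given $\mathcal F_\ell$ satisfies
\begin{equation}
v^2\ge\sigma_\ell^2/2 .
\label{eq:variance}
\end{equation}

Let $A$ be the event that $-\sigma_j\le m_j\le0$ for every challenger $j$. Then $\Pr(A)\ge3^{-(L+1)}$. Work on $\{J=\ell\}$ and condition on $\mathcal F_\ell$. Put $q_j=\Pr(-\sigma_j\le m_j\le0\mid\mathcal F_\ell)$ for $j\ge1$ and $q_0=1$, so that $\Pr(A\mid\mathcal F_\ell)=\prod_jq_j$.

If $Y$ is normal with variance $v^2$, the Cauchy--Schwarz inequality applied to the likelihood ratio gives
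\[
\Pr(Y\in\mathcal I)^2\le e^{\delta^2/v^2}\Pr(Y+\delta\in\mathcal I)
\]
for every interval $\mathcal I$ and shift $\delta$. Apply this to $Y=m_\ell$ and $\mathcal I=[-\sigma_\ell,0]$, first with $\delta=-2\sigma_\ell$ and then with $\delta=\sigma_\ell$. By \eqref{eq:variance},
\[
\Pr(m_\ell\ge\sigma_\ell\mid\mathcal F_\ell)\ge e^{-8}q_\ell^2,\qquad
\Pr(m_\ell\le-\sigma_\ell\mid\mathcal F_\ell)\ge e^{-2}q_\ell^2 .
\]
Treatment $\ell$ loses at least $\sigma_\ell$ to the incumbent when $m_\ell\le-\sigma_\ell$. Any other treatment $j$ loses at least $\sigma_\ell$ to treatment $\ell$ when $m_\ell\ge\sigma_\ell$ and $m_j\le0$. By independence, this has conditional probability at least $e^{-8}q_\ell^2q_j$. Thus every treatment has conditional expected regret per customer of at least
\[
e^{-8}\,\sigma_\ell\,\Pr(A\mid\mathcal F_\ell)^2 .
\]

On $\{J=\ell\}$ we have $n_\ell\sigma_\ell\ge\rho/(L+1)$. Let $M=\sum_\ell\mathbf 1\{J=\ell\}\Pr(A\mid\mathcal F_\ell)$, which has $E[M]=\Pr(A)$. Keeping only the regret from stage $J$,
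\[
R\ge\frac{e^{-8}\rho}{L+1}\,E[M^2]\ge\frac{e^{-8}\rho}{L+1}\Pr(A)^2\ge\frac{e^{-8}\rho}{(L+1)\,9^{L+1}} .\qedhere
\]
\end{proof}

The last proposition is a Bayesian version of the usual hypercube lower bound for linear bandits \citep[Chapter~24]{Lattimore2020}. We include it to supply the constant in \eqref{eq:enough}.

\begin{prop}[Regret with any number of tests]
\label{prop:cube}
If $T\ge\sqrt d$, then for every $L$,
\[
W_L(d,D)\ge\frac{\sqrt2-1}{\sqrt\pi}\,ds\sqrt N .
\]
\end{prop}

\begin{proof}
Index the treatments by $a\in\{-1,1\}^d$ and let $m_a=\sum_ia_i\theta_i$, where the $\theta_i$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma=s/\sqrt N$. This prior has dimension $d$ and spread $2\sigma\sqrt d\le D$. Put $A_i=\sum_{\ell,a}n_{\ell a}a_i$, so that $|A_i|\le N$ and
\[
R=\sum_{i=1}^dE\big[N|\theta_i|-A_i\theta_i\big].
\]
Fix $i$. Condition on the other coordinates of $\theta$, the plan's randomization, and the responses from all stages including the roll. These determine $A_i$. Every customer contributes precision $1/s^2$ about $\theta_i$, whichever treatment is used. The conditional law of $\theta_i$ is therefore normal with the nonrandom variance $\sigma^2/2$ and some mean $\hat\theta_i$. It follows that $\theta_i-\hat\theta_i$ is independent of $\hat\theta_i$, and comparing characteristic functions gives $\hat\theta_i\sim\mathcal N(0,\sigma^2/2)$. Hence $E[A_i\theta_i]\le NE|\hat\theta_i|=N\sigma/\sqrt\pi$, while $NE|\theta_i|=N\sigma\sqrt{2/\pi}$. Summing over $i$ completes the proof.
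\end{proof}

\end{appendices}

\end{document}
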